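# Half-Time: Which Early-Stopping Rules Are Safe in Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), client-side early stopping makes the number of local epochs depend on the model that a client receives. FLASH uses it to expose concept drift. We ask which stopping rules keep the basic guarantee of fixed-epoch training: on stationary strongly convex losses, the global model converges to a limit that does not depend on its start. We call such rules *safe* and, under a mild regularity condition, determine them. On a least-squares client, the safe coordinate-free rules are exactly those that maximize the area under the loss curve *read at half speed*, minus a price. The rule of FLASH is safe on such a client only if the Hessian is a multiple of the identity. In dimension three or more, every least-squares loss has arbitrarily small perturbations on which a fixed epoch count is the only safe deterministic rule. Unsafe rules can produce endless bursts in the update magnitude on unchanging data, for all small server learning rates. Randomizing the threshold of FLASH restores safety, and the noise required on the logarithmic scale is $\Theta(\kappa)$ at condition number $\kappa$.

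## 1. Introduction

In Federated Learning (McMahan et al., 2017), a server sends a global model to clients, the clients train it locally, and the server aggregates their updates. With a fixed number of local epochs, this process is well understood on smooth strongly convex losses. A round is a contraction, so the global model forgets its initialization and converges (Malinovskiy et al., 2020). On least-squares losses, a round is a gradient step on a convex surrogate (Charles and Konečný, 2021).

FLASH (Panchal et al., 2023) replaces the fixed count by *early stopping*. A client stops once epoch $e$ lowers its loss by less than $\gamma/e$. The server then treats a large aggregate update as evidence of concept drift.

**Problem.** This use of the updates presumes that training settles when the data do not change. But early stopping creates a feedback loop. The global model determines how long each client trains, and the epoch counts determine where the global model goes. *For which stopping rules does training still settle?*

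The difficulty appears in small instances. Section 5 gives four convex quadratic clients in $\mathbb R^3$ on which every fixed epoch count converges. Under the rule of FLASH, the global model oscillates forever, and decreasing the server learning rate does not remove the oscillation.

**Proposed Approach.** We study the *walls* in parameter space across which a client's epoch count changes. The client's update jumps at a wall. A rule is safe exactly when every jump is perpendicular to its wall and points toward the side with fewer epochs. This is a differential equation for the walls. We solve it completely for least squares, and we show that it has no solution for certain nearby losses.

Our contributions are as follows:

- We classify the safe rules on least-squares clients. The simplest continues after epoch $k$ if the loss at epoch $k/2$ reached or exceeded a target (Theorems 4.1 and 4.2).
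- We prove two impossibility results. In high dimension, a safe rule that reads only the loss curve can vary its count by at most one epoch. On certain almost quadratic losses, a safe deterministic rule cannot vary it at all (Theorems 4.3 and 4.4).
- We show that the failure can imitate concept drift, also under the server optimizer of FLASH, and we bound the size of the oscillation tightly (Theorems 4.5 and 5.1).
- We determine, up to a constant, how much threshold noise makes the rule of FLASH safe (Theorem 4.6).

## 2. Related Work

Our question connects the theory of fixed-epoch training, the design of stopping rules, and switched dynamics.

**Fixed Epoch Counts.** Malinovskiy et al. (2020) and Pathak and Wainwright (2020) treat FEDAVG as a fixed-point iteration. Wang et al. (2020) show that unequal local work moves the fixed point. Charles and Konečný (2021) compute the surrogate loss for quadratics. Their observation that $K$-step MAML corresponds to $2K+1$ local steps rests on the same algebra as our half-time identity. The closest work is Charles and Rush (2022), who ask when the fixed-epoch update is a gradient field and exhibit cycling on non-convex losses. All our losses are convex, and the stopping rule alone causes the failures.

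**Client-side Stopping.** Panchal et al. (2023) analyze the number of local epochs and the smallest global gradient norm. They do not study the epoch count as a function of the global model, and we do not use their bounds. Xiao et al. (2026) derive a rule that is optimal for a client's utility within one round. Their deployed method keeps statistics across rounds and normalizes the updates, so it lies outside our model. We know of no earlier classification of stopping rules by the convergence they allow across rounds.

**Techniques We Borrow.** It is classical that monotone maps jump perpendicularly to their discontinuity sets (see Alberti and Ambrosio, 1999). The passage from monotonicity to prices parallels mechanism design (Rochet, 1987; Saks and Yu, 2005). Placing prescribed dynamics on an attracting hyperplane is an idea of Smale (1976), used for learning in games by Andrade et al. (2021). Section 5 embeds in FL the negative feedback loop of Glass and Pasternack (1978), with a Lyapunov function of the kind used by Gaunersdorfer and Hofbauer (1995).

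## 3. Methodology

This section defines stopping rules and safety. Algorithm 1 gives the simplest safe adaptive rule.

### 3.1. Client-side Stopping Rules

Let $d\ge2$. Outside Section 5 and its proof, each client has a $C^2$ loss $f:\mathbb R^d\to\mathbb R$ with minimizer $b$, and the local learning rate $\eta$ satisfies
$$0\prec\mu I\preceq\nabla^2f\preceq LI,\qquad \eta L<1 .$$
Put $\kappa=L/\mu$, $\lambda=\eta\mu$ and $q=1-\lambda$. An epoch is one step of the map $G(w)=w-\eta\nabla f(w)$, which is an injective $q$-contraction. For a received model $w$, write
$$w_e=G^e(w),\qquad g_e=\nabla f(w_e),\qquad \ell_e=f(w_e),\qquad \delta_e=\ell_{e-1}-\ell_e .$$
We identify the validation loss with the training loss.

A *stopping rule* for the client is a function $T:\mathbb R^d\to\{1,\dots,E\}$. It may use any information about $f$, but it has no memory of earlier rounds. The client's update is
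$$u(w)=G^{T(w)}(w)-w,\qquad\text{so that}\qquad \|u(w)\|\le2\|w-b\| .$$
The **FLASH rule** takes $T(w)$ to be the first $e$ with $\delta_e<\gamma/e$, capped at $E$.

A point $p$ is a *wall point* if a smooth hypersurface through $p$ divides a neighborhood of $p$ into two open sides, on which $T=k$ and $T=l$ with $k<l$. Let $\nu$ be the unit normal pointing into the side where $T=l$. The *jump* at $p$ is $j=G^l(p)-G^k(p)$. The point is **aligned** if $j=-\theta\nu$ for some $\theta\ge0$. It is **oblique** if $j$ and $\nu$ are linearly independent.

**Definition 3.1 (Regular Rule).** A rule is *regular* if:

1. every $w$ is a limit of points near which $T$ is constant and equal to $T(w)$; and
2. there is a closed set $Z$ with Hausdorff measure $\mathcal H^{d-1}(Z)=0$ such that every point outside $Z$ is a wall point or has a neighborhood on which $T$ is constant.

The first condition concerns tie-breaking. Given the first, the second holds whenever $T$ is computed by finitely many comparisons of analytic functions. Indeed, the level sets of $T$ then admit an analytic stratification (Bierstone and Milman, 1988), and we take $Z$ to be the union of the strata of codimension at least two.

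A *least-squares client* has $f(w)=f(b)+\frac12y^\top Ay$, where $y=w-b$. We then write $M=I-\eta A$, so that $w_e=b+M^ey$. Extend the loss curve to half-integers by
$$\ell_{e+1/2}=\ell_e-\tfrac\eta2\|g_e\|^2 .$$
Direct substitution gives, for every integer $k\ge0$,
$$\ell_{k/2}=f(b)+\tfrac12\,y^\top AM^ky. \tag{1}$$

**Algorithm 1: HALF-TIME local training**

**Input:** model $w_0$, cap $E$, loss targets $c_1\le\dots\le c_{E-1}$

1. **for** $k=1,\dots,E$ **do**
2. &emsp; $w_k\leftarrow w_{k-1}-\eta\nabla f(w_{k-1})$
3. &emsp; **if** $k=E$ or $\ell_{k/2}<c_k$ **then return** $w_k$

### 3.2. Server-side Aggregation and Safety

A *population* is a finite list of clients. Its aggregate update is $\Delta(w)=\frac1N\sum_cu_c(w)$, and we write $\Delta^{(r)}=\Delta(w^{(r)})$. The *plain server* iterates
$$w^{(r+1)}=w^{(r)}+\alpha_r\Delta^{(r)} .$$
A *schedule* is a sequence $\alpha_r\in(0,1]$ with $\sum_r\alpha_r=\infty$.

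A *copy* of a client has loss $f(Q^\top w+a)$ and rule $T(Q^\top w+a)$, where $Q$ is orthogonal and $a\in\mathbb R^d$. Its update is $Qu(Q^\top w+a)$. A rule is *coordinate-free* if it commutes with these changes of coordinates, as the FLASH rule and Algorithm 1 do. A copy is then the same algorithm run on a rotated and shifted problem.

**Definition 3.2 (Safety).** A rule is *safe* on a client if every population of copies of that client has a point $w^\star$ to which the plain server converges, from every start and under every schedule with $\alpha_r\to0$.

We do not require $w^\star$ to minimize the average loss, since fixed-epoch training fails that test too.

We also consider the servers of FEDADAM, FEDYOGI (Reddi et al., 2021) and FLASH. With states initialized at zero and $1/\tau$ absorbed into $\alpha_r$, they iterate
$$m^{(r)}=\beta_1m^{(r-1)}+(1-\beta_1)\Delta^{(r)},\qquad w^{(r+1)}=w^{(r)}+\alpha_r\frac{\tau\, m^{(r)}}{\sqrt{v^{(r)}}-\mathsf d^{(r)}+\tau}. \tag{2}$$
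Here $v^{(r)}$ is the second-moment estimate with decay $\beta_2$. In FLASH, each coordinate of $\mathsf d^{(r)}$ is a convex combination of that coordinate of $\mathsf d^{(r-1)}$ and of $(\Delta^{(r)})^2-v^{(r)}$. The other two servers have $\mathsf d^{(r)}=0$.

## 4. Analysis of Stopping Rules

We first give a criterion for safety, then find the rules that meet it, and then describe what happens to those that do not. The proofs are in Appendix A.

**Theorem 4.1 (Criterion for Safety).** *For a regular rule, the following are equivalent:*

- *(a) The rule is safe.*
- *(b) Every wall point is aligned.*
- *(c) For all $w,w'$,*
$$\langle u(w)-u(w'),w-w'\rangle\le-\lambda\|w-w'\|^2. \tag{3}$$

*Moreover, any population of clients satisfying (3), whether or not they are copies, converges as in Definition 3.2. With uniformly sampled cohorts and $\alpha_r=2/(\lambda r+16/\lambda)$, it satisfies $\mathbb E\|w^{(r)}-w^\star\|^2=O(1/r)$.*

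**Discussion.** Safety can be checked one client at a time. When it fails, the proof finds a failing population of only four copies.

**Theorem 4.2 (All Safe Rules for Least Squares).** *A regular coordinate-free rule is safe on a least-squares client if and only if there are prices $C_1,\dots,C_E\in\mathbb R\cup\{+\infty\}$, not all infinite, such that for every $w$*
$$T(w)\in\arg\max_{1\le k\le E}\Big\{\eta\sum_{i=0}^{k-1}\big(\ell_{i/2}(w)-f(b)\big)-C_k\Big\}. \tag{4}$$
*In that case the maximum in (4) is a $\lambda$-strongly convex function $\Phi(w)$, and $-u(w)\in\partial\Phi(w)$. Algorithm 1 has this form.*

**Discussion.** A safe rule therefore always has a surrogate loss, and the plain server runs the subgradient method on the average of the functions $\Phi$. A single finite price recovers the fixed-epoch surrogate of Charles and Konečný (2021).

The factor one half is forced. The step from epoch $k$ to epoch $k+1$ has direction $-AM^ky$, whereas $\ell_e$, as a function of the received model, has gradient $AM^{2e}y$. The exponents agree only when $e=k/2$.

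**Theorem 4.3 (Rules That Read Only Losses).** *Consider a least-squares client and $E\ge2$.*

- *(a) For every $\gamma>0$, the FLASH rule is regular. It is safe if $A$ is a multiple of $I$. Otherwise it has an oblique wall point and is unsafe.*
- *(b) Suppose $A$ has at least $2E+1$ distinct eigenvalues. If a regular rule is a function of $(\ell_0,\ell_1,\dots,\ell_E)$, then either $\lfloor T/2\rfloor$ is constant or the rule has an oblique wall point.*

**Discussion.** Part (b) covers absolute and relative decrements, loss targets and patience counters, with any thresholds. Its exception is attained: by Theorem 4.2, one may safely choose between $2e$ and $2e+1$ epochs by thresholding $\ell_e$. Algorithm 1 goes further because it also reads gradient norms.

**Theorem 4.4 (Rigidity Beyond Least Squares).** *Let $d\ge3$. For every least-squares client and every $\varepsilon>0$, there is an analytic loss $\tilde f$ with the same minimizer and $\sup_w\|\nabla^2\tilde f(w)-A\|\le\varepsilon$ that has the following property. For every $E$, every non-constant regular rule on $\tilde f$ has an oblique wall point. Hence the only safe regular rules on $\tilde f$ are the fixed epoch counts.*

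**Discussion.** This holds even for a rule designed with full knowledge of $\tilde f$. The hyperplanes perpendicular to the jumps violate Frobenius' integrability condition, so no wall can be tangent to them throughout.

**Theorem 4.5 (Phantom Drift).** *Let $d\ge3$ and let a client have an oblique wall point. Fix $\Lambda>1$. Take the plain server, or any server in (2) with $\beta_1,\beta_2\in[0,1)$ and $\tau>0$. Then there are a population of copies, a nonempty open set of starts, and $\bar\alpha>0$ such that, from these starts and under every schedule with $\alpha_r\le\bar\alpha$, the global model does not converge and*
$$\limsup_r\|\Delta^{(r)}\|\ \ge\ \Lambda\,\liminf_r\|\Delta^{(r)}\|\ >\ 0 .$$

**Discussion.** With fixed epoch counts, $F(w)=w+\Delta(w)$ is a contraction. The plain server gives
$$\Delta^{(r+1)}=F(w^{(r+1)})-F(w^{(r)})+(1-\alpha_r)\Delta^{(r)},$$
so $\|\Delta^{(r)}\|$ never increases. In our noiseless model, any increase then certifies that the data have changed. Early stopping destroys this certificate: the magnitude can rise by any prescribed factor, infinitely often, on stationary data.

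The theorem concerns $\|\Delta^{(r)}\|$ itself and makes no claim that the filter $\mathsf d^{(r)}$ spikes. Its population may be large and its orbit small. Section 5 gives a quantitative instance.

Finally, we ask whether noise removes these obstructions. In the *dithered* FLASH rule, each client replaces $\gamma$ in each round by a fresh threshold $\Gamma$ with
$$\Pr(\Gamma\le t)=\pi(t)=\frac1{1+(\gamma/t)^{1/\sigma}} .$$
Thus $\log\Gamma$ is logistic with scale $\sigma$. For this rule, $u$ denotes the expected update, and safety refers to that update.

**Theorem 4.6 (The Noise Needed for Safety).**

- *(a) If $\sigma\ge4\kappa$, the dithered rule satisfies (3) for every client, every $E$ and every $\gamma>0$. It is safe, and the $O(1/r)$ rate of Theorem 4.1 holds for the actual random updates.*
- *(b) For every integer $\kappa\ge8$, there are a planar least-squares client with condition number $\kappa$ and a cap $E$ for which the rule is unsafe whenever $0<\sigma<\kappa/80$.*

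**Discussion.** Randomized rules escape Theorem 4.4, but at a high cost for FLASH. In the worst case, the odds of continuing may depend on the loss decrement only through a power of order $1/\kappa$.

## 5. A Worked Instance

In place of experiments, we analyze one instance exactly. Take $\eta=1$, $\gamma=3/2$, $E\ge3$, and four clients on $\mathbb R^3$, with indices modulo 3:
$$f_0(w)=\tfrac12\|w-(E+1)\mathbf 1\|^2,\qquad f_i(w)=\tfrac12[w]_i^2+[w]_{i+1}\quad(i=1,2,3). \tag{5}$$
Here $[w]_i$ is the $i$-th coordinate. These losses are convex, and their average has condition number one. Under the FLASH rule, client $i$ runs one epoch if $|[w]_i|<1$ and $E$ epochs otherwise. Each of its epochs lowers $[w]_{i+1}$ by one. A large coordinate thus suppresses the next coordinate, around a cycle of odd length.

**Theorem 5.1 (Size of the Oscillation).** *Use the FLASH rule and the plain server with any schedule. Let the losses be convex with $1/\eta$-Lipschitz gradients. Suppose that the fixed-epoch map $F=\frac1N\sum_cG_c^E$ is a $\theta$-contraction with fixed point $\bar w$.*

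- *(a) From every start, $\limsup_r\|w^{(r)}-\bar w\|\le(E-1)\sqrt{2\eta\gamma}/(1-\theta)$.*
- *(b) For all $\eta,\gamma>0$ and $E\ge3$, a rescaling of (5) has $\theta=1/2$. From a nonempty open set of starts, some coordinate satisfies*
$$\limsup_r\,[w^{(r)}]_i-\liminf_r\,[w^{(r)}]_i\ \ge\ (E-2)\sqrt{\eta\gamma}/10 .$$

**Discussion.** At $\theta=1/2$, the worst permanent oscillation has size $\Theta(E\sqrt{\eta\gamma})$. Lowering $\gamma$ shrinks it, and no server schedule removes it.

## 6. Conclusion

We determined which regular stopping rules keep federated averaging convergent to a unique limit. On least-squares clients, the coordinate-free ones are the half-time rules (4). On certain nearby losses only fixed epoch counts remain, and making the FLASH rule safe by randomization takes noise of order $\kappa$. These are worst-case results for exact local gradients, unnormalized updates and rules without memory. Rules with memory and step-normalized aggregation remain open.

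## References

G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Mathematische Zeitschrift*, 1999.

G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. In *COLT*, 2021.

E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 1988.

Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. In *AISTATS*, 2021.

Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. In *ALT*, 2022.

A. Gaunersdorfer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games and Economic Behavior*, 1995.

L. Glass and J. S. Pasternack. Stable oscillations in mathematical models of biological control systems. *Journal of Mathematical Biology*, 1978.

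G. Malinovskiy, D. Kovalev, E. Gasanov, L. Condat, and P. Richtárik. From local SGD to local fixed-point methods for federated learning. In *ICML*, 2020.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.

K. Panchal, S. Choudhary, S. Mitra, K. Mukherjee, S. Sarkhel, S. Mitra, and H. Guan. Flash: Concept drift adaptation in federated learning. In *ICML*, 2023.

R. Pathak and M. J. Wainwright. FedSplit: An algorithmic framework for fast federated optimization. In *NeurIPS*, 2020.

S. J. Reddi, Z. Charles, M. Zaheer, Z. Garrett, K. Rush, J. Konečný, S. Kumar, and H. B. McMahan. Adaptive federated optimization. In *ICLR*, 2021.

J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.

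M. Saks and L. Yu. Weak monotonicity suffices for truthfulness on convex domains. In *ACM EC*, 2005.

S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 1976.

J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In *NeurIPS*, 2020.

K. Xiao, Q. Wang, and C. Anagnostopoulos. Local epochs as optimal stopping: Theory and evidence in federated learning. *arXiv preprint 2610.21832*, 2026.

## A. Proofs

### A.1. The Criterion

**Lemma A.1 (Removing the Singular Set).** *Let $U\subseteq\mathbb R^d$ be open, let $Z$ be closed in $U$ with $\mathcal H^{d-1}(Z)=0$, and let $X$ be a locally bounded measurable vector field on $U$. If $\operatorname{div}X\le c$ as a distribution on $U\setminus Z$, for a constant $c$, then the same holds on $U$.*

*Proof.* This is a standard cutoff argument. Fix a test function $\varphi\ge0$. Cover $Z\cap\operatorname{supp}\varphi$ by finitely many open balls whose radii satisfy $\sum_ir_i^{d-1}<\varepsilon<1$. Take smooth $\theta_i\in[0,1]$ equal to one on the $i$-th ball and supported in its double, with $\|\nabla\theta_i\|=O(1/r_i)$. Put $\chi=\prod_i(1-\theta_i)$. Both $\int\|\nabla\chi\|$ and $\int(1-\chi)$ are $O(\varepsilon)$. Apply the hypothesis to $\chi\varphi$ and let $\varepsilon\to0$. □

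Applying the lemma to $\pm X$ also extends equalities across $Z$. In particular, for a regular rule, *a function of $T$ that does not change across any wall is constant*. Its distributional gradient vanishes, so it is constant almost everywhere, and Definition 3.1(1) covers the remaining points.

**Lemma A.2 (Four Copies).** *Suppose $u$ is continuous at $p$ and $p'$, and $\langle u(p)-u(p'),p-p'\rangle>0$. Then the rule is unsafe.*

*Proof.* Translate so that $p=av$ and $p'=-av$, with $a>0$ and $\|v\|=1$. Let $R=2vv^\top-I$, and take the four copies given by $Q\in\{\pm I,\pm R\}$. Then
$$\Delta(tv)=\psi(t)v,\qquad \psi(t)=\tfrac12\langle u(tv)-u(-tv),v\rangle .$$
We have $\psi(0)=0$ and $|\psi(t)|\le2|t|+C$ for some $C$. Also $\psi>0$ on an interval $[a',a]$ with $0<a'<a$.

For sufficiently small server rates, a step from $t\ge a$ cannot end below $a'$, and a step from $[a',a]$ increases $t$. So the run started at $av$ stays away from $0$, while the run started at $0$ stays at $0$. □

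**Lemma A.3 (Convergence).** *The last two assertions of Theorem 4.1 hold for clients satisfying (3). They also hold in mean square for fresh random updates whose expectations satisfy (3).*

*Proof.* The map $-\Delta-\lambda I$ is monotone, so it has a maximal monotone extension $\mathcal N$. By Minty's theorem (1962), $\mathcal N+\lambda I$ is onto. Choose $w^\star$ with $-\lambda w^\star\in\mathcal N(w^\star)$. Monotonicity of $\mathcal N$ gives
$$\langle\Delta(w),w-w^\star\rangle\le-\lambda\|w-w^\star\|^2\quad\text{for all }w .$$
Put $D^2=\frac1N\sum_c\|b_c-w^\star\|^2$. The exact or sampled aggregate at $w$ has mean $\Delta(w)$ and second moment at most $8\|w-w^\star\|^2+8D^2$. Hence, once $\alpha_r\le\lambda/8$, the quantity $x_r=\mathbb E\|w^{(r)}-w^\star\|^2$ obeys
$$x_{r+1}\le(1-\lambda\alpha_r)x_r+8\alpha_r^2D^2 .$$
This gives $x_r\to0$ for every schedule tending to zero.

For the stated schedule, put $r_0=16/\lambda^2$, $n=r+r_0$ and $C=\max\{r_0x_0,\,32D^2/\lambda^2\}$. If $x_r\le C/n$, then $x_{r+1}\le C(n-1)/n^2\le C/(n+1)$. The rate follows by induction. □

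**Proof of Theorem 4.1.** *(a) implies (b).* Let $p$ be a wall point and let $\langle v,\nu\rangle>0$. For small $t>0$, the points $p\pm tv$ lie on opposite sides of the wall and are continuity points of $u$. Lemma A.2 and the limit $t\to0$ give $\langle j,v\rangle\le0$. This holds for all $v$ in an open half-space, so $j=-\theta\nu$ with $\theta\ge0$.

*(b) implies (c).* Fix a unit vector $v$ and put $X=\langle u,v\rangle v$. Where $T$ is locally equal to $k$,
$$\operatorname{div}X=v^\top(DG^k-I)v\le q^k-1\le-\lambda .$$
A wall adds a surface measure of density $\langle j,v\rangle\langle\nu,v\rangle=-\theta\langle\nu,v\rangle^2\le0$. By Lemma A.1, $\partial_v\langle u,v\rangle\le-\lambda$ on all of $\mathbb R^d$.

Every mollification of $u$ therefore satisfies (3). So $u$ satisfies (3) at its continuity points, and Definition 3.1(1) extends the inequality to all points.

*(c) implies (a)*, and the remaining assertions hold, by Lemma A.3. □

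### A.2. Least-squares Clients

Work in an eigenbasis of $A$, and let $m_i\in(0,1)$ be the eigenvalues of $M$. By (1),
$$S_k(w):=\eta\sum_{i<k}\big(\ell_{i/2}-f(b)\big)=\tfrac12y^\top(I-M^k)y,\qquad \nabla S_k(w)=w-G^k(w).$$

**Proof of Theorem 4.2.** Suppose (4) holds. Each $S_k$ with $k\ge1$ is $\lambda$-strongly convex, and so is $\Phi=\max_k(S_k-C_k)$. The gradient of an active piece is a subgradient, so $-u\in\partial\Phi$. This gives (3) and hence safety.

In Algorithm 1, the sequence $\ell_{k/2}-c_k$ is non-increasing by (1). Stopping at its first negative term maximizes its partial sums, which is (4) for suitable prices.

Conversely, suppose the rule is safe. Sign changes of the coordinates of $y$ preserve $f$, so they preserve $T$. Thus $T$ is a function of $t=(y_1^2,\dots,y_d^2)$. In these coordinates $S_k$ is linear:
$$S_k=\langle a_k,t\rangle,\qquad a_k=\tfrac12(1-m_i^k)_{i\le d}.$$
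The map $y\mapsto t$ is a diffeomorphism of the open positive orthant $O$, so it preserves Definition 3.1(2) there. Put $Y(t)=a_{T(t)}$.

At a wall point, $\nabla(S_l-S_k)=-j$. On $O$ this vector is nonzero, and by Theorem 4.1 it is a positive multiple of $\nu$. So the wall is locally a level set $\{S_l-S_k=c\}$, with $T=l$ where $S_l-S_k>c$. Near the wall we therefore have
$$Y=\nabla_t\max\{\langle a_k,t\rangle,\ \langle a_l,t\rangle-c\}\quad\text{almost everywhere.}$$
Consequently, off the singular set, $\partial_iY_{i'}=\partial_{i'}Y_i$ for all $i,i'$, and $\partial_v\langle Y,v\rangle\ge0$ for all $v$. Lemma A.1 extends both statements to $O$. Since $O$ is convex, $Y=\nabla\Psi$ almost everywhere for a convex function $\Psi$.

Define $C_k=\sup_{t\in O}\{\langle a_k,t\rangle-\Psi(t)\}$. Then $\langle a_k,t\rangle-C_k\le\Psi(t)$ for every $k$. Where $T$ is locally equal to $k$, we have $\nabla\Psi(t)=a_k$, so equality holds. This proves (4) at those points. Symmetry and Definition 3.1(1) give (4) everywhere. □

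**Proof of Theorem 4.3.** *(a)* The decrements are the positive definite forms
$$\delta_e=\tfrac12y^\top AM^{2e-2}(I-M^2)y .$$
Near $y=0$ we have $T=1$. For $y\ne0$, multiplying $y$ by a number slightly above one preserves the outcome of every test and removes all ties. This gives Definition 3.1(1). The tests are polynomial, so the rule is regular.

If $A$ is scalar, then $T$ is a non-decreasing function of $\|y\|$. The walls are spheres with outward normals and inward jumps, so the rule is safe.

Otherwise, consider the ellipsoid $\{\delta_1=\gamma\}$. On it, a tie in test $e\ge2$ means that $\delta_e-\delta_1/e=0$. This quadratic form is not identically zero, because $M^{2e-2}$ is not scalar. We can therefore choose a point of the ellipsoid with no such tie at which $y$ is not an eigenvector. It is a wall point with $k=1$ and some $l\ge2$. There,
$$\nu\propto(I-M)(I-M^2)y,\qquad j=(M^l-M)y\propto-h(M)\nu,\qquad h(m)=\frac{m+\dots+m^{l-1}}{1-m^2}.$$
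The function $h$ is strictly increasing on $(0,1)$. If $j$ were parallel to $\nu$, then $\nu$ would be an eigenvector of $M$, and so would $y$. Hence the point is oblique.

*(b)* Suppose no wall point is oblique. Sign changes of the coordinates of $y$ preserve the loss curve, and hence $T$. No open piece of a wall can lie in a coordinate hyperplane, since a reflection would exchange its two sides. So every piece of wall contains a point at which all coordinates of $y$ are nonzero.

At that point, the vectors $AM^iy$ for $0\le i\le2E$ are linearly independent, by a Vandermonde determinant. In particular, the gradients $\nabla\ell_e=AM^{2e}y$ are independent. The joint level set of $\ell_0,\dots,\ell_E$ is thus locally a manifold, and $T$ is constant on it. No curve in this manifold can cross the wall transversally. It follows that
$$\nu\in\operatorname{span}\{AM^{2e}y:0\le e\le E\}.$$
The jump $j=-\eta A(M^k+\dots+M^{l-1})y$ is parallel to $\nu$, so it contains no odd power of $M$. Hence $k$ is even and $l=k+1$. Therefore $\lfloor T/2\rfloor$ does not change across any wall, and it is constant. □

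### A.3. Rigidity

**Proof of Theorem 4.4.** Write $y=(x,z)\in\mathbb R^2\times\mathbb R^{d-2}$ in an eigenbasis of $A$. We perturb $m_1,m_2$ slightly, as specified below, and subtract $(\varepsilon'/\eta)\phi(x)$ from the loss, where
$$\phi(x)=\tfrac12\sin^2x_1\,\sin x_2 .$$
The Hessian of $\phi$ is bounded and $\nabla\phi(0)=0$. So the resulting loss $\tilde f$ has the required Hessian and minimizer when $\varepsilon'>0$ is small. Its epoch map is
$$G(x,z)=(H(x),M_zz),\qquad H(x)=M_xx+\varepsilon'\nabla\phi(x),\qquad M_x=\operatorname{diag}(m_1,m_2).$$

*The jumps have nonzero curl.* We have $\nabla^2\phi(x)=B(x)+O(\|x\|^2)$, where $B(x)=\begin{pmatrix}x_2&x_1\\x_1&0\end{pmatrix}$. The chain rule gives
$$DH^l(x)=M_x^l+\varepsilon'\sum_{i=0}^{l-1}M_x^{l-1-i}B(M_x^ix)M_x^i+O(\|x\|^2).$$
The $(1,2)$ entry minus the $(2,1)$ entry is $\varepsilon'K_lx_1+O(\|x\|^2)$, where
$$K_l=\sum_{i=0}^{l-1}\big(m_1^{l-1}m_2^i-m_1^{2i}m_2^{l-1-i}\big).$$
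Setting $m_2=0$ gives $m_1^{l-1}-m_1^{2l-2}$, so the polynomials $K_1,K_2,\dots$ are pairwise distinct. Their values are therefore pairwise distinct for almost every $(m_1,m_2)$. Choose such a pair.

For $1\le k<l$, let $\omega=\langle G^l-G^k,dw\rangle$. Its $z$-part is closed, so
$$d\omega=c_{kl}(x)\,dx_1\wedge dx_2 ,$$
where $c_{kl}$ is analytic on $\mathbb R^2$ and not identically zero.

*Every wall has an oblique point.* A non-constant regular rule has a wall, by Lemma A.1. Suppose a piece $\Sigma$ of wall between $k$ and $l$ has no oblique point. Then the pullback of $\omega$ to $\Sigma$ vanishes, and so does the pullback of $d\omega$. There are two cases.

- Suppose $\Sigma$ contains a point with $z\ne0$. There the $z$-component $(M_z^l-M_z^k)z$ of the jump is nonzero, and hence so is that of $\nu$. The projection of $\Sigma$ to the $x$-plane is then a submersion near this point. So $c_{kl}$ vanishes on an open set.
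- Otherwise $d=3$ and $\Sigma$ is an open subset of $\{z=0\}$. Then $H^l-H^k$ vanishes on an open set, and so does $c_{kl}$.

In both cases analyticity forces $c_{kl}\equiv0$, a contradiction. The last assertion follows from Theorem 4.1. □

### A.4. Phantom Drift

Fix a client with an oblique wall point $p$. Call a continuous field $V$ on $\mathbb R^d$ *realizable* if the following holds for every ball and every $\varepsilon>0$. For all sufficiently small $\rho>0$, there are finitely many copies $u_i$ and weights $a_i\ge0$ such that
$$\Big\|\sum_ia_iu_i(\rho\xi)-V(\xi)\Big\|\le\varepsilon\quad\text{for all }\xi\text{ in the ball.}$$
The copies and weights may depend on $\rho$. Realizable fields form a convex cone that is invariant under orthogonal changes of coordinates.

**Lemma A.4 (Prescribing the Motion on a Hyperplane).** *Let $K\subset\mathbb R^{d-1}$ be compact, let $W:K\to\mathbb R^{d-1}$ be continuous, and let $\varepsilon>0$. There are a smooth realizable $V$ and $\zeta>0$ such that, for all $(x,z)\in K\times[-\zeta,\zeta]$,*
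$$\|V(x,z)-(W(x),0)\|\le\varepsilon,\qquad z\,V_d(x,z)\le-z^2 .$$

*Proof.* **Constants and $-\xi$.** Take $p'\ne b$ near which $T$ is constant. Then $u(p')\ne0$, and $Qu(p'+\rho Q^\top\xi)\to Qu(p')$ as $\rho\to0$. So every constant field is realizable. Averaging these copies over all signed permutation matrices $Q$ gives
$$\rho\,\frac{\operatorname{tr}Du(p')}d\,\xi+o(\rho).$$
The trace is negative, so the field $-\xi$ is realizable.

**Ridge fields.** For $t\in\mathbb R$, the copy $u(p+\rho(\xi-t\nu))$ stays bounded on balls as $\rho\to0$. It tends to
$$G^k(p)-p+j\,\mathbf 1\{\langle\nu,\xi\rangle>t\},$$
uniformly on compact sets that avoid the hyperplane $\langle\nu,\xi\rangle=t$.

Let $\psi$ be continuous and strictly increasing. Cut the range of $\langle\nu,\xi\rangle$ over a given ball at points $t_i$ between which $\psi$ rises by a small amount $\theta$. Give each corresponding copy the weight $\theta$, and surround the hyperplanes by disjoint slabs. Each $\xi$ lies in at most one slab. So for small $\rho$, the weighted sum is within $O(\theta)$ of $j\,\psi(\langle\nu,\xi\rangle)$ plus a constant, which we cancel.

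Let $c\in(-1,1)$ be the cosine of the angle between $j$ and $\nu$. By orthogonal invariance, $g\,\psi(\langle n,\xi\rangle)$ is realizable for all nonzero $g,n$ whose angle has cosine $c$.

**Attraction to $z=0$.** Let $\cos2\vartheta=c$. For $i<d$, take $g=\cos\vartheta\,\mathbf e_i+\sin\vartheta\,\mathbf e_d$ and $n=\cos\vartheta\,\mathbf e_i-\sin\vartheta\,\mathbf e_d$. The linear field with matrix
$$gn^\top+ng^\top=(1+c)\,\mathbf e_i\mathbf e_i^\top-(1-c)\,\mathbf e_d\mathbf e_d^\top$$
is realizable. Summing over $i<d$ and adding $-(1+c)I$ leaves a negative multiple of $\mathbf e_d\mathbf e_d^\top$. So the field $-z\mathbf e_d$ is realizable.

**Assembly.** By the Stone–Weierstrass theorem, $W$ is within $\varepsilon/2$ of a finite sum $\sum_ig_i\exp\langle n_i,x\rangle$. After a small perturbation, all $g_i$ and $n_i$ are nonzero.

The cosine of the angle between $(g_i,s)$ and $(n_i,t)$ is continuous in $(s,t)$, and it tends to $\pm1$ as $s=\pm t\to\infty$. It therefore equals $c$ at some $(s_i,t_i)$. Sum the corresponding exponential ridge fields, and average the sum with its mirror image in $z$. This shows that
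$$\sum_i\exp\langle n_i,x\rangle\,\big(g_i\cosh(t_iz),\ s_i\sinh(t_iz)\big)$$
is realizable. On $K\times[-1,1]$, its last component is at most $C|z|$ in absolute value, for some $C$. Add $-(C+1)z\mathbf e_d$ and choose $\zeta$ small. □

**Proof of Theorem 4.5.** *The target field.* Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-3}$, and let $J$ be rotation by a right angle. Put $H=\log(12\Lambda)$ and
$$K=\{1\le\|x'\|\le3,\ \|x''\|\le1\},\qquad W(x)=\exp(Hx_1)\,\big(Jx'+(2-\|x'\|)x',\ -x''\big).$$
Apply Lemma A.4 with $\varepsilon=\frac14\exp(-3H)$. Let $\Omega=K\times[-\zeta,\zeta]$ and $C=1+\max_\Omega\|V\|$.

The field $V$ points strictly inward on every face of $\Omega$. By compactness, there is a positive $\varepsilon'\le\min\{\varepsilon,1/(10C)\}$ such that every step
$$\xi\mapsto\xi+h\,(V(\xi)+\mathrm{err}),\qquad 0\le h\le\varepsilon',\quad\|\mathrm{err}\|\le\varepsilon', \tag{6}$$
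maps $\Omega$ into itself.

*The population.* Take rational weights in the definition of realizability and repeat the clients accordingly. This gives a population with
$$\Delta(\rho\xi)=s\tilde V(\xi),\qquad\|\tilde V-V\|\le\varepsilon'/3\ \text{ on }\Omega,$$
where $1/s$ is the total weight. We can make $s$ as small as we wish. Indeed, the two copies $u(p'+\rho\xi)$ and $-u(p'-\rho\xi)$ can be added with any fixed common weight, since their sum tends to zero with $\rho$.

*The server.* Write its step as $\alpha_rP_rm^{(r)}$ with $P_r$ diagonal. The plain server has $P_r=I$ and $\beta_1=0$. For the other servers, as long as all updates have norm at most $sC$, the coordinates of $v^{(r)}$ and $|\mathsf d^{(r)}|$ lie in $[0,2s^2C^2]$. Choose $s$ so small that this implies $\|P_r-I\|\le\varepsilon'/(3C)$.

Put $\xi_r=w^{(r)}/\rho$, $h_r=\alpha_r(1-\beta_1^{r+1})s/\rho$ and $\bar h=\bar\alpha s/\rho$. Start at any $\xi_0\in\Omega$. Then
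$$\xi_{r+1}-\xi_r=h_rP_r\sum_{i=0}^r\omega_i\tilde V(\xi_{r-i}),$$
where the weights $\omega_i\propto\beta_1^i$ sum to one and satisfy $\sum_ii\,\omega_i\le\beta_1/(1-\beta_1)$.

Suppose all earlier steps have the form (6). Then $\xi_0,\dots,\xi_r\in\Omega$, and each earlier step has length at most $C\bar h$. The vector multiplying $h_r$ differs from $V(\xi_r)$ by at most
$$\frac{\varepsilon'}3+\operatorname{Lip}(V|_\Omega)\,C\bar h\,\frac{\beta_1}{1-\beta_1}+\frac{\varepsilon'}3 .$$
For small $\bar\alpha$, both this error and $\bar h$ are at most $\varepsilon'$. By induction, every step has the form (6), and $\xi_r\in\Omega$ for all $r$.

*The bursts.* Each step has length at most $1/10$, and its component along $Jx'/\|x'\|$ is at least $2\varepsilon h_r$. So the polar angle of $x'$ increases by at least $2\varepsilon h_r/3$ and at most $\arcsin(1/10)$. Since $\sum_rh_r=\infty$, the iterates visit both $\{x_1\ge\frac12\}$ and $\{x_1\le-\frac12\}$ infinitely often. In particular, they do not converge.

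On $\Omega$ we have $\frac12\exp(Hx_1)\le\|\tilde V\|\le6\exp(Hx_1)$. Hence $\liminf_r\|\Delta^{(r)}\|>0$, and the ratio of the upper limit to the lower limit is at least $\exp(H)/12=\Lambda$. □

### A.5. Dithering

**Proof of Theorem 4.6.** Let $p_k=\Pr(T>k)$. Then $p_0=1$, and $p_k=\pi(\min_{e\le k}e\delta_e)$ for $1\le k<E$. Also $t\pi'(t)=\pi(t)(1-\pi(t))/\sigma$. The expected update is
$$u=-\eta\sum_{k<E}p_kg_k .$$
It is continuous, and it is locally Lipschitz away from $b$. Since $\eta Dg_k=DG^k-DG^{k+1}$, almost everywhere we have
$$-Du=\Big(I-\sum_{k=1}^E\Pr(T=k)\,DG^k\Big)+\eta\sum_{k=1}^{E-1}g_k\nabla p_k^\top. \tag{7}$$

*(a)* On unit vectors, the quadratic form of the first term in (7) is at least
$$1-\mathbb E\,q^T=\lambda\sum_{k=0}^{E-1}p_kq^k .$$
Next, $\nabla\delta_1=(g_0-g_1)+\eta\nabla^2f(w)g_1$ has norm at most $2\eta L\|g_0\|$, while $\delta_1\ge\frac\eta2\|g_0\|^2$. We also have $\delta_e=\delta_1\circ G^{e-1}$ and $\|g_{i+1}\|\le q\|g_i\|$. So for $e\le k$,
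$$\|\nabla\log\delta_e\|\le\frac{4Lq^{e-1}}{\|g_{e-1}\|},\qquad\|g_k\|\le q^{k-e+1}\|g_{e-1}\| .$$
Almost everywhere, $\nabla p_k=p_k(1-p_k)\nabla\log\delta_e/\sigma$ for some $e\le k$. Therefore
$$\eta\|g_k\|\,\|\nabla p_k\|\le\frac{4\eta L}\sigma\,p_kq^k\le\lambda p_kq^k .$$
The terms with $k\ge1$ cancel, and the quadratic form of $-Du$ is at least $\lambda p_0=\lambda$. Lemma A.1 with $Z=\{b\}$ and mollification give (3). Lemma A.3 gives the remaining claims.

*(b)* Take $\eta A=\operatorname{diag}(\frac12,\frac1{2\kappa})$ and $E=\kappa+1$, so that $q=1-\frac1{2\kappa}$. Consider the point $y=t(2,4\kappa)$, with $t>0$ chosen so that $\delta_1=\gamma$. There,
$$\delta_e=\frac{t^2}{2\eta}\Big(\tfrac32\cdot4^{1-e}+4(1+q)q^{2e-2}\Big).$$
The sequence $e(1-1/\kappa)^{e-1}$ is non-decreasing for $e\le\kappa$, and $q^2\ge1-1/\kappa$. Thus $eq^{2e-2}\ge\frac32$ for $2\le e\le\kappa$, which gives $e\delta_e>\delta_1$.

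Near this point, all $p_k$ with $k\ge1$ therefore equal $\pi(\delta_1)$, and at the point they equal $\frac12$. Equation (7) becomes
$$-Du=I-\tfrac12(M+M^E)+\frac1{4\sigma}(M-M^E)y\,(\nabla\log\delta_1)^\top .$$
Let $v=(1,-1)$. Using $\kappa\ge8$, $q\ge15/16$ and $q^\kappa\le\exp(-\frac12)$, we get
$$\langle v,\nabla\log\delta_1\rangle=\frac{\frac32-2(1+q)/\kappa}{t\,(\frac32+4(1+q))}\ge\frac1{10t},\qquad \langle v,(M-M^E)y\rangle\le t\big(1-4\kappa q(1-q^\kappa)\big)\le-t\kappa .$$
Hence $-v^\top Du\,v\le2-\kappa/(40\sigma)<0$. Two nearby points on the line in direction $v$ then satisfy the hypothesis of Lemma A.2. □

### A.6. The Worked Instance

**Proof of Theorem 5.1.** *(a)* If a client stops at $T<E$, then $\frac\eta2\|g_{T-1}\|^2\le\delta_T<\gamma$. The map $G$ is nonexpansive, so step lengths do not increase. Each omitted step therefore has length at most $\sqrt{2\eta\gamma}$.

It follows that $\|w+\Delta(w)-F(w)\|\le B$, where $B=(E-1)\sqrt{2\eta\gamma}$. Thus
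$$\|w^{(r+1)}-\bar w\|\le\big(1-\alpha_r(1-\theta)\big)\|w^{(r)}-\bar w\|+\alpha_rB ,$$
and the claim follows from $\sum_r\alpha_r=\infty$.

*(b)* First take $\eta=1$ and $\gamma=3/2$. Client $0$ always returns $(E+1)\mathbf 1$. Client $i\ge1$ has $\delta_1=1+\frac12[w]_i^2$ and $\delta_e=1$ for $e\ge2$, which gives the epoch counts $T_i$ stated in Section 5. Therefore
$$4[\Delta(w)]_i=E+1-2[w]_i-T_{i-1}.$$
With fixed counts, the same formula shows that $\theta=1/2$.

Put $y=2(w-\mathbf 1)$, $a=E-2\ge1$ and $h_r=\alpha_r/2$. On the box $[-1,a]^3$, which is invariant, the iteration is
$$y^+=(1-h_r)y+h_r\,t,\qquad t_i=\begin{cases}-1&\text{if }y_{i-1}\ge0,\\ a&\text{if }y_{i-1}<0.\end{cases}$$
Count zero as positive, and start in the box with signs that are not all equal. Then exactly one coordinate $i$ has the same sign as its predecessor. The other two coordinates have targets of their own sign, so they keep their signs. Coordinate $i$ has a target of the opposite sign, and it changes sign after finitely many rounds because $\sum_rh_r=\infty$. Coordinate $i+1$ then takes its role. So the signs are never all equal, and each coordinate changes sign infinitely often.

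Let $N(y)=\sum_i\max\{y_i,-y_i/a\}$. Put $c_i=1$ if $y_i\ge0$ and $c_i=-1/a$ otherwise. Up to cyclic shifts there are two sign patterns, $(+,+,-)$ and $(-,-,+)$. For both,
$$\langle c,t\rangle=a-1+\tfrac1a\ge\tfrac34a .$$
Hence
$$N(y^+)\ge\langle c,y^+\rangle\ge(1-h_r)N(y)+\tfrac34ah_r ,$$
and $\liminf_rN(y^{(r)})\ge\frac34a$. Since $N(y)\le\|y\|_1$, some coordinate has $\limsup_r|y^{(r)}_i|\ge a/4$. That coordinate also changes sign infinitely often, so its oscillation is at least $a/4$. In terms of $w$, the oscillation is at least $(E-2)/8$.

For general $\eta$ and $\gamma$, replace each loss $f$ by $\frac{2\gamma}3f(w/s)$, where $s=\sqrt{2\eta\gamma/3}$. This preserves every stopping decision and multiplies all trajectories by $s$. Finally, $s/8\ge\sqrt{\eta\gamma}/10$. □
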